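# On the Cost of Positive Tilts for Smooth Strongly Convex Losses: A $(\log t)^{2/3}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted empirical risk minimization (TERM) replaces the average of $N$ losses by a log-sum-exp with tilt $t$. Li, Beirami, Sanjabi and Smith gave solvers whose guarantees degrade linearly or exponentially in $t$, and asked how the cost of stochastic TERM scales as $t\to\infty$. We determine this scaling for the best randomized first-order method, up to factors polylogarithmic in $N$ alone. The losses are smooth and strongly convex with condition number $\kappa\ge8$, the dimension is unrestricted, and cost is the number of queries to individual losses. For every $t\in(0,\infty]$, reducing the error from $\Delta$ to $\epsilon\le10^{-6}\Delta$ costs

$$(N+\sqrt{N\kappa})\log\frac\Delta\epsilon+N\kappa^{1/3}\big(\Lambda^{1/3}+\Lambda^{2/3}\big),\qquad \Lambda=\min\Big\{\log\Big(1+\frac{t\Delta}{\log N}\Big),\ \log\frac\Delta\epsilon\Big\}.$$

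The first term is the cost of ordinary empirical risk minimization. The price of a large tilt is therefore additive, and grows as $(\log t)^{2/3}$ until it saturates. The lower bound comes from a hidden chain whose links share a total weight of one. The matching method raises the tilt gradually within a single accelerated run.

## 1. Introduction

Empirical risk minimization (ERM) fits a parameter $\theta\in\mathbb R^d$ by minimizing the average of losses $f_1,\dots,f_N$. Li et al. (2023) study the tilted objective

$$\widetilde R(t;\theta):=\frac1t\log\Big(\frac1N\sum_{i\in[N]}e^{tf_i(\theta)}\Big),\qquad \widetilde R(\infty;\theta):=\max_{i\in[N]}f_i(\theta).\tag{1}$$

A positive tilt emphasizes the worst-served samples, which is useful for fairness and for class imbalance. It also makes optimization harder, because a single sample can control the objective.

In their Section 5.2, Li et al. leave open how the convergence rate of stochastic TERM scales as $t\to\infty$. We study how far any solver can improve on their rates under smoothness and strong convexity. Throughout, $\kappa$ is the condition number of the losses, $\Delta$ bounds the initial error, $\epsilon$ is the target error, and

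$$S:=\log\frac\Delta\epsilon,\qquad \Lambda:=\min\Big\{\log\Big(1+\frac{t\Delta}{\log N}\Big),\,S\Big\}.\tag{2}$$

### 1.1 Perspectives on the Cost of Tilting

**Tilted losses.** For $\mu$-strongly convex, $L$-Lipschitz losses, the batch solver of Li et al. uses $O(N(\kappa+L^2t/\mu)S)$ gradients. For bounded losses, their stochastic solver has squared distance $O(1/k)$ to the solution after $k$ steps, with a constant exponential in $t$.

**The average loss.** At $t=0$, accelerated variance reduction uses $O((N+\sqrt{N\kappa})S)$ gradients. This is optimal up to a logarithm in $N$ (Lan and Zhou, 2018; Allen-Zhu, 2017; Woodworth and Srebro, 2016; Hannah et al., 2018).

**The max-loss.** At $t=\infty$, linearizing every loss in every iteration gives $O(N\sqrt\kappa\,S)$ queries (Nesterov, 2018, Section 2.3). For convex $\beta$-smooth losses on a ball of radius $R$, Carmon et al. (2021) prove a lower bound of order $N(\beta R^2/\epsilon)^{1/3}+\sqrt{N\beta R^2/\epsilon}$.

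The last bound suggests that, under strong convexity, each halving of the error costs $N\kappa^{1/3}$ queries, for a total of $N\kappa^{1/3}S$. We show that this guess is too large. We also show that the cost is not paid only once.

### 1.2 Motivating Examples

The following consequences of Theorem 1 hold under its assumptions, up to factors polylogarithmic in $N$.

*(a) Moderate tilts.* If $t\Delta\le\log N$, tilting adds $N(\kappa t\Delta)^{1/3}$ queries to the cost of ERM.

*(b) Large tilts.* For larger $t$, it adds $N\kappa^{1/3}\log^{2/3}(1+t\Delta/\log N)$ queries. This growth stops when $t$ reaches about $(\log N)/\epsilon$.

*(c) The max-loss at high accuracy.* Let $t=\infty$ and $\kappa=N$. The cost is $N^{4/3}S^{2/3}$ for $S\le N$, and $NS$ for $S\ge N$. Each further digit of accuracy becomes cheaper, until it costs as much as a digit of ERM.

### 1.3 Contributions

Our main result is a lower bound of $\Omega(N\kappa^{1/3}(\Lambda^{1/3}+\Lambda^{2/3}))$ queries on smooth strongly convex losses. It holds for every positive tilt and every randomized algorithm, in sufficiently high dimension.

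We also give a solver that matches the full lower bound within a factor $O(\log^2N)$. This factor does not depend on $t$, $\kappa$ or $\epsilon$, so it identifies the exponent $2/3$. The solver needs no bound on the values or gradients of the losses. Its guarantee concerns queries, and we do not bound its arithmetic cost.

**Outline.** Section 2 states and interprets the result. Section 3 constructs the hard instances, and Section 4 develops the solver. Section 5 discusses related work and Section 6 concludes. Longer proofs are in the appendix.

## 2. The Cost of Tilting: Statement and Interpretations

### 2.1 Assumptions

**Assumption 1 (Smoothness and strong convexity).** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has a $\beta$-Lipschitz gradient. We write $\kappa:=\beta/\mu$.

**Assumption 2 (Initial error).** $\widetilde R(t;0)-\min_\theta\widetilde R(t;\theta)\le\Delta$.

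A query $(i,\theta)$ returns $f_i(\theta)$ and $\nabla f_i(\theta)$. An algorithm knows $N,d,\mu,\beta,\Delta,t,\epsilon$. It may be randomized and adaptive, and it may query anywhere.

Let $Q$ be the smallest budget with which some algorithm returns an $\epsilon$-minimizer of (1) with probability at least $2/3$. The guarantee must hold in every dimension and on every instance satisfying both assumptions. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

### 2.2 Main Result

**Theorem 1 (Query complexity of TERM).** *Let $N\ge2$, $\kappa\ge8$, $t\in(0,\infty]$ and $\epsilon\le10^{-6}\Delta$. Define*

$$\mathcal Q:=N+\frac{NS}{\log(1+\sqrt{N/\kappa})}+N\kappa^{1/3}\big(\Lambda^{1/3}+\Lambda^{2/3}\big).\tag{3}$$

*Then $Q=\Omega(\mathcal Q)$ and $Q=O(\mathcal Q\log^2N)$.*

The middle term has order $\sqrt{N\kappa}\,S$ when $\kappa\ge N$, and order $NS/(1+\log(N/\kappa))$ otherwise. It is the known cost of ERM. The last term is $o(S)$ as $\epsilon\to0$. Hence every positive tilt, including the nonsmooth max-loss, has the asymptotic linear rate of ERM up to a factor $O(\log^2N)$.

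We next give two informal explanations of the exponent. The proofs do not rely on them.

### 2.3 Interpretation 1: The Weights Sum to One

The gradient of (1) is an average of the gradients $\nabla f_i$ with weights proportional to $e^{tf_i}$. Consider a chain of coordinates in which each link is hidden in one loss, so that finding it costs about $N$ queries.

For the solution to decay by a constant factor only once every $T$ links, each link needs weight about $T^2/\kappa$. Covering $\Lambda$ scales takes $J\approx T\Lambda$ links. The weights sum to at most one, so $T^3\Lambda\lesssim\kappa$. The longest possible chain has $J\approx\kappa^{1/3}\Lambda^{2/3}$.

### 2.4 Interpretation 2: Entropy Is Spent Only Once

Each iteration of our solver either contracts an error bound by $1-\tau$, or is cut short because the weights might change too much. A joint potential for the parameter and the tilt shows that only $O(\kappa\tau^2\log N)$ iterations are cut short in the entire run. Balancing this number against the $\Lambda/\tau$ ordinary iterations again gives $\kappa^{1/3}\Lambda^{2/3}$, up to logarithms in $N$.

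## 3. Hard Instances for TERM

**Theorem 2 (Lower bound).** *Under the conditions of Theorem 1, $Q=\Omega(\mathcal Q)$. This remains true for twice continuously differentiable losses satisfying $\|\nabla f_i(0)\|=O(N\kappa^{1/4}\sqrt{\mu\Delta})$.*

The gradient bound is independent of $t$ and $\epsilon$. Thus the growth in $\Lambda$ does not come from making the losses steeper.

### 3.1 One Pass Is Necessary

**Lemma 1.** *If $t\in(0,\infty]$ and $\epsilon<\Delta/8$, then $Q\ge N/3$.*

*Proof.* Let $d=1$ and $a=\sqrt{\Delta/\mu}$. Draw $i_0\in[N]$ and $\xi\in\{\pm1\}$ uniformly. Set $f_i(\theta)=\mu\theta^2/2$ for $i\ne i_0$, and

$$f_{i_0}(\theta)=\frac\mu2(\theta-\xi a)^2+\frac\Delta2+\frac{\log N}t.$$

On $[-a,a]$, this loss exceeds the others by at least $(\log N)/t$. For finite $t$, its weight $p(\theta)$ is therefore at least $1/2$ there, and the derivative of (1) is $\mu(\theta-p(\theta)\xi a)$. So the minimizer lies in $\xi[a/2,a]$, and the initial error is at most $\Delta/2$. For $t=\infty$ the minimizer is $\xi a$, and both statements still hold.

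An output with $\xi\theta\le0$ has error at least $\Delta/8$. An algorithm making $k$ queries finds $i_0$ with probability at most $k/N$, and otherwise learns nothing about $\xi$. It succeeds with probability at most $\frac12+\frac k{2N}$. ∎

For $t\Delta\ge1$, take $N=\lfloor e^{t\Delta}\rfloor$. These losses then lie in $[0,4\Delta]$ on $[-a,a]$. So even for bounded losses, a query bound that does not involve $N$ must be exponential in $t$.

### 3.2 A Chain with Capped Weights

The chain of Section 2.3 faces an obstacle. Its early links have much larger values than its late links, so exponential weighting would give them almost all the mass. We cap the weights by giving each loss that can carry a link a slack variable, which a second loss controls.

Rescale $\theta$ so that $\mu=1/2$ and $\beta=\kappa/2$. This leaves $\Delta$, $t$ and $\epsilon$ unchanged. Given an integer $m\ge1$ and reals $u\in[1,S/6]$ and $w,\Gamma>0$, set

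$$J=2m,\quad \nu=\frac um,\quad b=\sqrt{\frac\Delta{4\nu}},\quad A=\frac\kappa{16},\quad L=\frac{4b}w,\quad M=Nw-1,\quad n=\max\Big\{1,\Big\lfloor\frac N{24}\Big\rfloor\Big\}.$$

**Definition 1 (Admissible parameters).** The tuple $(m,u,w,\Gamma)$ is *admissible* if

$$2\cosh\nu\ge2+1/\Gamma,\qquad \Gamma\le Aw/2,$$

and one of the following holds.

- **(I)** $w=1/N$. In this case set $\delta=0$.
- **(II)** $2/N\le w\le1/(6J)$ and $\Gamma\delta\le be^{-u}/4$, where $\delta=\sqrt{2\log N/(tA)}$.

Write $\theta=(x,v)$, where $v\in\mathbb R^n$ and $x$ has coordinates $0,1,\dots,d'$. Choose distinct coordinates $\pi(1),\dots,\pi(J)\in[d']$ uniformly at random, and put $\pi(0)=0$. We abbreviate $x_{\pi(j)}$ to $x_j$. Independently, choose $\sigma(1),\dots,\sigma(J)$ i.i.d. uniform on $[n]$.

For $\eta>0$, let $\psi_\eta$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi_\eta''(r)=\min\{1,r/\eta\}$ for $r\ge0$. Let $\psi_0(r)=r_+^2/2$ and $\varrho(x)=\sqrt{1+\|x\|^2}$. Define

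$$h_i(x)=A\sum_{j:\,\sigma(j)=i}\psi_\eta\big(x_{j-1}-x_j-2\eta\varrho(x)\big),\qquad f_0(\theta)=\frac12\|\theta\|^2-bx_0+wL\sum_{k\in[n]}v_k.$$

The summand indexed by $j$ is *link $j$*. The $N$ losses are

$$f_i=f_0+h_i(x)-Lv_i,\qquad f_{n+i}=f_0-MLv_i\qquad(i\in[n]),\tag{4}$$

together with $N-2n$ copies of $f_0$. We call $f_i$ a *carrier* and $f_{n+i}$ its *partner*. We analyze the solution at $\eta=0$, and use a small $\eta>0$ to hide the links.

The next four lemmas assume admissible parameters. They are proved in Appendix A.

**Lemma 2 (Regularity).** *If $0<\eta\le1/(26AJ)$, the losses (4) are $C^2$ and satisfy Assumption 1. For every $\eta\ge0$, any minimizer $\theta^*=(x^*,v^*)$ satisfies $\|\theta^*\|\le2b$, and the initial error is at most $bx_0^*$.*

**Lemma 3 (Active carriers keep their weight).** *Let $\eta=0$ and $t<\infty$, and let $p_i$ be the tilted weight of carrier $i$ at the minimizer. In case (I), $p_i\ge w/2$ for all $i\in[n]$. In case (II), $p_i\ge w/2$ whenever $t\,h_i(x^*)\ge\log N$.*

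**Lemma 4 (Slow decay).** *Let $\eta=0$ and $t\in(0,\infty]$. For every $\pi$ and $\sigma$, the initial error is at most $\Delta/2$, and*

$$\sum_{j=m}^J(x_j^*)^2\ge\frac{\Delta e^{-3u}}{32}.$$

**Lemma 5 (Each link must be found).** *Under the conditions of Theorem 1, every admissible tuple gives $Q>nm/4\ge Nm/192$.*

Theorem 2 follows by taking $m$ as large as Definition 1 allows. Case (I) gives the ERM term for every tilt, and case (II) is needed for the additional term.

## 4. Solving TERM by Annealing the Tilt

It costs nothing to treat a more general objective. Let $\alpha$ be a closed proper convex function on the probability simplex. Let $K(p)=\sum_ip_i\log(Np_i)\in[0,\log N]$. For a *temperature* $s\ge0$, define

$$\phi_s(a):=\max_p\{\langle p,a\rangle-\alpha(p)-sK(p)\},\qquad F_s(\theta):=\phi_s(f_1(\theta),\dots,f_N(\theta)).\tag{5}$$

Put $s_*=1/t$. When $\alpha=0$, we have $F_{s_*}=\widetilde R(t;\cdot)$. When $t=\infty$, other choices of $\alpha$ give CVaR, entropic value-at-risk, and distributionally robust objectives over closed convex sets of weights.

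**Theorem 3 (Upper bound).** *Let $N\ge2$, $t\in(0,\infty]$ and $\epsilon\le\Delta$. Suppose that Assumption 1 holds and $F_{s_*}(0)-\min F_{s_*}\le\Delta$. Set*

$$B=\min\{t\Delta,\log N\},\qquad \ell=\min\{\log(4\Delta/\epsilon),\ \log(e+48Nt\Delta)\}.$$

*Algorithm 2 returns an $\epsilon$-minimizer of $F_{s_*}$ with probability one. Its expected number of queries is*

$$O\Big(\log N\cdot\Big[(N+\sqrt{N\kappa})\log\frac{4\Delta}\epsilon+N(\kappa B)^{1/3}\ell^{2/3}\Big]\Big).$$

The proofs for this section are in Appendix B.

### 4.1 A Stochastic Local Solver

The local solver keeps a quadratic minorant $q_i$ of each loss and applies $\phi_s$ exactly to these minorants. It works in a ball on which every minorant is accurate to within one temperature. The following bound then controls the model error.

**Lemma 6.** *For $s>0$, the maximizer $p$ in (5) is unique and equals $\nabla\phi_s(a)$. If $D\in[0,s]^N$, then $\phi_s(a+D)\le\phi_s(a)+2\langle p,D\rangle$.*

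Write $\mathcal T_i^x(\theta)=f_i(x)+\langle\nabla f_i(x),\theta-x\rangle+\frac\mu2\|\theta-x\|^2$.

**Algorithm 1 (Local solver).** The input is $y$, $s>0$ and $\lambda\ge\beta/N$. Let $\mathbb B$ be the ball about $y$ of radius $r=\sqrt{s/(2\beta)}$. Initialize $q_i=\mathcal T_i^y$ for all $i$. For $j=0,1,2,\dots$:

1. Let $x$ minimize $\Phi(\theta):=\phi_s(q(\theta))+\frac\lambda2\|\theta-y\|^2$ over $\mathbb B$, and put $p=\nabla\phi_s(q(x))$. By optimality, $\sum_ip_i\nabla q_i(x)=\lambda'(y-x)$ for some $\lambda'\ge\lambda$, with $\lambda'=\lambda$ if $\|x-y\|<r$.
2. If $N$ divides $j$, query all losses at $x$. If $F_s(x)-\phi_s(q(x))\le\frac\lambda4\|x-y\|^2$, return $(x,\lambda')$.
3. Draw $i$ with probability $(p_i+1/N)/2$ and query $f_i$ at $x$. Replace $q_i$ by $(1-\chi_i)q_i+\chi_i\mathcal T_i^x$, where $\chi_i=1/(2Np_i+2)$.

**Lemma 7 (Cost and certificate).** *Algorithm 1 makes $O(N\log N)$ queries in expectation. Let $p$ be its final weight vector and $g=\lambda'(y-x)$. For all $\theta\in\mathbb R^d$ and $s'\ge0$,*

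$$F_{s'}(\theta)\ge F_s(x)-\frac\lambda4\|x-y\|^2+\langle g,\theta-x\rangle+\frac\mu2\|\theta-x\|^2-(s'-s)K(p).\tag{6}$$

### 4.2 Accelerating the Parameter and the Temperature Together

Define

$$\tau_{\rm fast}=\min\Big\{\frac12,\sqrt{\frac N{2\kappa}}\Big\},\qquad \tau_{\rm slow}=\min\Big\{\tau_{\rm fast},\Big(\frac\ell{\kappa B}\Big)^{1/3}\Big\}.$$

**Algorithm 2 (Annealed TERM).** Initialize $\theta=z=0$, $s=s_*+\Delta/\log N$ and $\Pi=1$. While $\Pi>\epsilon/(4\Delta)$:

1. Set $\tau=\tau_{\rm slow}$ if $\Pi\ge e^{-\ell}$, and $\tau=\tau_{\rm fast}$ otherwise. Set $\lambda=\mu/(2\tau^2)$, which is at least $\beta/N$.
2. Put $y=(1-\tau)\theta+\tau z$ and $\bar s=(1-\tau)s+\tau s_*$. Run Algorithm 1 on $(y,\bar s,\lambda)$ to obtain $(x,\lambda')$.
3. With $g=\lambda'(y-x)$, $\gamma=\lambda/\lambda'$ and $a=\gamma\tau$, update
$$(\theta,s)\leftarrow(1-\gamma)(\theta,s)+\gamma(x,\bar s),\qquad z\leftarrow(1-a)z+ax-\frac a\mu g,\qquad \Pi\leftarrow(1-a)\Pi.$$

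Return $\theta$.

Let $\theta^*$ minimize $F_{s_*}$, with value $F^*$. By first-order optimality, some maximizer $p^*$ in (5) at $(\theta^*,s_*)$ satisfies $\sum_ip_i^*\nabla f_i(\theta^*)=0$. Define

$$H(\theta,s):=F_s(\theta)-F^*+(s-s_*)K(p^*),\qquad \mathcal E:=H(\theta,s)+\frac\mu2\|z-\theta^*\|^2.$$

The function $H$ is jointly convex in $(\theta,s)$, since it is a maximum of jointly convex functions. It is nonnegative, since substituting $p^*$ in (5) gives

$$H(\theta,s)\ge\sum_ip_i^*\big(f_i(\theta)-f_i(\theta^*)\big)\ge0.$$

**Lemma 8 (One iteration).** *Every iteration of Algorithm 2 satisfies $\mathcal E^+\le(1-a)\mathcal E-\frac\lambda4\|x-y\|^2$, where $\mathcal E^+$ is the value after the update.*

This inequality has no error term for changing the temperature. The smoothing error is charged once, through the initial value of $\mathcal E$.

## 5. Related Approaches

**Tilted and robust objectives.** The closest earlier work is by Carmon et al. (2021, 2024), who study the convex max-loss. The later paper obtains $\widetilde O(N\epsilon^{-1/3}+\epsilon^{-2})$ queries for 1-smooth, 1-Lipschitz losses on the unit ball. Neither paper determines the dependence on $\log(1/\epsilon)$ under strong convexity.

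Mehta et al. (2024) obtain a linear rate for penalized robust objectives. It contains the inverse square root of the penalty strength, which corresponds to $\sqrt t$ here. Gladin et al. (2025) and Iashchinskaia and Gladin (2026) analyze inexpensive stochastic steps for log-sum-exp objectives, with sublinear rates. To our knowledge, the term $N\kappa^{1/3}\Lambda^{2/3}$ is new both as a lower bound and as an upper bound.

**Chain constructions.** Geometrically decaying chains are classical (Nesterov, 2018). Flat regions that hide a chain from randomized methods appear in Woodworth and Srebro (2016), and Carmon et al. (2021) hide links in individual losses. The form of the ERM term in (3) is known at $t=0$ (Hannah et al., 2018; Han et al., 2021). Our slack variables imitate the variational formula for CVaR (Rockafellar and Uryasev, 2000). Their use to sustain a chain across many scales inside a tilted objective is the new part of the construction.

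**Algorithmic ingredients.** We use accelerated proximal steps (Monteiro and Svaiter, 2013), ball oracles (Carmon et al., 2020), and the momentum damping of Carmon et al. (2022). The radius $\sqrt{s/\beta}$ comes from Carmon et al. (2024). Updating one minorant at a time follows Finito and MISO (Defazio et al., 2014; Mairal, 2015). Decreasing a smoothing parameter during acceleration goes back to Nesterov (2005). The exponent $2/3$ comes from counting the damped steps over all temperatures at once.

## 6. Discussion and Conclusion

For smooth strongly convex losses, the linear and exponential dependence on $t$ in the guarantees of Li et al. can be replaced, in query complexity, by an additive term $N\kappa^{1/3}\Lambda^{2/3}$ at large tilts. Up to polylogarithmic factors in $N$, no randomized method can reduce this term further.

The result has three limitations. First, a gap of $O(\log^2N)$ remains, so the exponent is identified only where $\Lambda$ exceeds a polylogarithm of $N$. Second, our solver minimizes an explicit convex model after each sampled query, so it is not a replacement for a cheap stochastic gradient step. Third, we characterize the best possible method, and do not determine the exact rate of the particular recursion of Li et al.

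## Appendix A. Hard Instances (Proofs)

**Proof of Lemma 2.** We have $\|\nabla\varrho\|\le1$ and $0\preceq\nabla^2\varrho\preceq I/\varrho$. At the argument of any link, $0\le\psi_\eta'\le\sqrt2\varrho$ and $0\le\psi_\eta''\le1$.

Let $c_j=e_{\pi(j-1)}-e_{\pi(j)}$. The Hessian of link $j$ is

$$\psi_\eta''\,(c_j-2\eta\nabla\varrho)(c_j-2\eta\nabla\varrho)^\top-2\eta\psi_\eta'\nabla^2\varrho.$$

Since $\eta\le1$, this differs from $\psi_\eta''c_jc_j^\top$ by at most $13\eta$ in operator norm. Also $\sum_jc_jc_j^\top\preceq4I$ and $13AJ\eta\le1/2$. Hence every loss has Hessian between $\frac12I$ and $(\frac32+\frac\kappa4)I\preceq\frac\kappa2I$.

Because $1+M=Nw$, the linear terms in $v$ cancel in the average loss. Jensen's inequality and $h_i\ge0$ give

$$\widetilde R(t;\theta)\ge\tfrac12\|\theta\|^2-bx_0.$$

Every loss vanishes at the origin, so $\widetilde R(t;0)=0$. Evaluating the inequality at $\theta^*$ gives both remaining claims. ∎

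**Proof of Lemma 3.** Evaluate everything at the minimizer. Put $\bar p=e^{tf_0}/\sum_{k\in[N]}e^{tf_k}$. The weights of carrier $i$ and its partner are

$$p_i=\bar p\,e^{t(h_i-Lv_i)},\qquad p_i'=\bar p\,e^{-tMLv_i}.$$

Stationarity in $v_i$, together with $|v_i|\le2b=wL/2$, gives

$$p_i+Mp_i'=w+v_i/L\in[w/2,\,3w/2].\tag{7}$$

In case (I), $M=0$ and the claim follows.

In case (II), we have $1\le M\le N$ and $N\ge12J\ge24$. We first bound $\bar p$ from below by accounting for all the weight.

- Each partner has weight at most $3w/(2M)\le3/N$.
- A carrier with no link has weight at most $\bar p$ if $v_i\ge0$. If $v_i<0$, its weight is at most $p_i'\le3/N$.
- At most $J$ carriers have links, and each has weight at most $3w/2$.
- Every other loss has weight $\bar p$.

Therefore $1\le N\bar p+6n/N+3Jw/2\le N\bar p+1/2$, so $N\bar p\ge1/2$.

Now suppose $th_i\ge\log N$. If $v_i<0$, then $p_i\ge N\bar p\ge1/2\ge w/2$. If $v_i\ge0$, then $p_i'\le p_ie^{-th_i}\le p_i/N$, so $Mp_i'\le p_i$. In that case (7) gives $2p_i\ge w$. ∎

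**Proof of Lemma 4.** First let $t<\infty$, and drop the stars. Define

$$I_0=b,\qquad I_j=Ap_{\sigma(j)}(x_{j-1}-x_j)_+\quad(1\le j\le J),\qquad I_{J+1}=0.$$

Stationarity in $x_j$ reads $x_j=I_j-I_{j+1}$ for $0\le j\le J$.

If $x_{j-1}-x_j>\delta$, Lemma 3 gives $p_{\sigma(j)}\ge w/2$. Indeed, in case (II) we then have $h_{\sigma(j)}\ge A\delta^2/2=(\log N)/t$. Since $\Gamma\le Aw/2$, it follows in all cases that

$$x_{j-1}-x_j\le I_j/\Gamma+\delta.$$

Put $Y_j=I_j+\Gamma\delta\ge0$. The last inequality becomes

$$Y_{j-1}+Y_{j+1}\le(2+1/\Gamma)Y_j\le2\cosh(\nu)\,Y_j\qquad(1\le j\le J).$$

The sequence $Z_j=Y_0\sinh(\nu(J+1-j))/\sinh(\nu(J+1))$ satisfies $Z_{j-1}+Z_{j+1}=2\cosh(\nu)Z_j$. Moreover $Y-Z\ge0$ at $j=0$ and at $j=J+1$. A negative minimum of $Y-Z$ at an interior index would contradict $\cosh\nu>1$. Hence $Y\ge Z$.

Both cases of Definition 1 give $b\le Y_0\le5b/4$, and $\nu(J+1)\ge2$. Thus

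$$x_0=Y_0-Y_1\le Z_0-Z_1\le Y_0\,\nu\coth(\nu(J+1))\le2\nu b.\tag{8}$$

Also $Z_m\ge be^{-u}(1-e^{-2})$, so

$$\sum_{j=m}^Jx_j=I_m\ge Z_m-\Gamma\delta\ge\tfrac12be^{-u}.\tag{9}$$

If $t=\infty$, the same parameters are admissible for all sufficiently large finite tilts. The objectives are 1-strongly convex and converge uniformly as $t\to\infty$. Their minimizers therefore converge, and (8) and (9) pass to the limit.

By Lemma 2 and (8), the initial error is at most $2\nu b^2=\Delta/2$. The sum in (9) has at most $2m$ terms, so Cauchy–Schwarz gives

$$\sum_{j=m}^Jx_j^2\ge\frac{b^2e^{-2u}}{8m}=\frac{\Delta e^{-2u}}{32u}\ge\frac{\Delta e^{-3u}}{32}.\qquad∎$$

**Proof of Lemma 5.** Put $\omega^2=\Delta e^{-3u}/32$.

*Choice of $\eta$.* On the ball $\|\theta\|\le2b$, the losses converge as $\eta\to0$ to the losses with $\eta=0$. The convergence is uniform, also over $d'$, $\pi$ and $\sigma$. The objective is 1-Lipschitz in the sup norm of the loss vector, and all minimizers lie in this ball.

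By Lemma 4 and strong convexity, we can therefore fix $\eta\in(0,1/(26AJ)]$, independently of $d'$, such that:

- the initial error is at most $\Delta$;
- the minimizer is within $\omega/4$ of the minimizer for $\eta=0$;
- $\eta\sqrt{J+1}\sqrt{1+(2b+\omega)^2}\le\omega/4$.

Consider any point $\theta=(x,v)$ with

$$|x_j|\le\eta\varrho(x)\qquad\text{for all }m\le j\le J.\tag{10}$$

If $\|\theta\|>2b+\omega$, its distance from the minimizer exceeds $\omega$. Otherwise $\|(x_m,\dots,x_J)\|\le\omega/4$, while the same coordinates of the minimizer have norm at least $3\omega/4$. In either case the distance is at least $\omega/2$. Since $\mu=1/2$, the error is at least

$$\omega^2/16=\Delta e^{-3u}/512>\epsilon.$$

The last inequality uses $3u\le S/2$ and $S/2>\log512$.

*A simulated oracle.* Fix the random seed of an algorithm with budget $nm/4$. The simulated oracle keeps a counter $k$, initially zero. On a query $(i,\theta)$, if $k<J$ and $i=\sigma(k+1)$, it increases $k$ by one and reveals the new coordinate $\pi(k)$. It then answers using only links $1,\dots,k$.

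Call a query, or the final output, *bad* if $|x_j|>\eta\varrho(x)$ for some $j>k$. Here $k$ is the counter just before that query or output.

At a query that is not bad, every link $j\ge k+2$ has a nonpositive argument, so its value and gradient are zero. Link $k+1$ belongs to the queried loss only if $i=\sigma(k+1)$, and then the simulation includes it. The real and simulated runs therefore agree until the first bad query.

Given the simulated history, each unrevealed $\pi(j)$ is uniform over at least $d'-J$ coordinates. At most $\eta^{-2}$ coordinates of any $x$ exceed $\eta\varrho(x)$ in absolute value. So each query, and the output, is bad with probability at most $J/(\eta^2(d'-J))$. Choose $d'$ so large that the total probability is at most $1/12$.

*Progress is slow.* For this step, extend the simulated run indefinitely by arbitrary queries. When the counter reaches $j-1$, the index $\sigma(j)$ is still uniform on $[n]$. It affects no answer until it is queried. With conditional probability at least $1/2$, reaching $j$ therefore takes more than $n/2$ further queries.

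The number of such slow links among the first $m$ stochastically dominates a $\mathrm{Binomial}(m,1/2)$ variable. It is at least $m/2$ with probability at least $1/2$. In that event the counter is below $m$ after $nm/4$ queries.

Thus, with probability at least $1/2-1/12>1/3$, the real output satisfies (10) and fails. Averaging over the seed gives a fixed instance on which the algorithm fails with probability greater than $1/3$. Finally, $n\ge N/48$. ∎

**Proof of Theorem 2.** Lemma 1 gives the first term of (3). In each choice below, if $m=0$ then the corresponding term is $O(N)$ and is already covered.

*The ERM term.* Take $w=1/N$, $\Gamma=\kappa/(32N)$ and $u=S/6$. The solution of $2\cosh\nu_0=2+1/\Gamma$ is

$$\nu_0=2\operatorname{arsinh}\sqrt{8N/\kappa}\le12\log(1+\sqrt{N/\kappa}).$$

Let $m=\lfloor u/\nu_0\rfloor$. Then $\nu\ge\nu_0$, so case (I) applies. Lemma 5 gives the second term of (3).

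*The tilt term.* Take

$$u=\max\{1,\Lambda/6\},\qquad m=\Big\lfloor\tfrac1{32}\big(\kappa u^2\min\{1,\Lambda\}\big)^{1/3}\Big\rfloor,\qquad \Gamma=\nu^{-2}.$$

Then $u\le S/6$ and $2\cosh\nu\ge2+1/\Gamma$. Put $w_0=2\Gamma/A=32m^2/(\kappa u^2)$. If $w_0\le1/N$, use case (I).

Otherwise take $w=2w_0>2/N$. We check the two remaining conditions of case (II). First,

$$Jw=\frac{128m^3}{\kappa u^2}\le\frac1{256}.$$

Second, with $\zeta=t\Delta/\log N$, the condition $\Gamma\delta\le be^{-u}/4$ is equivalent to

$$\nu^{-3}\le\kappa\zeta e^{-2u}/2048.$$

Our choice gives $\nu^{-3}\le\kappa\min\{1,\Lambda\}/32768$. It therefore suffices that $\zeta e^{-2u}\ge\min\{1,\Lambda\}/16$. Now $\zeta\ge e^\Lambda-1$. If $\Lambda\le6$, then $\zeta e^{-2u}\ge\Lambda e^{-2}$. If $\Lambda>6$, then $\zeta e^{-2u}\ge(e^\Lambda-1)e^{-\Lambda/3}\ge1$. So the tuple is admissible.

Since $u^{2/3}\min\{1,\Lambda\}^{1/3}=\Omega(\Lambda^{1/3}+\Lambda^{2/3})$, Lemma 5 gives the third term of (3).

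*Gradients.* In (4), $\|\nabla f_i(0)\|\le b+wL\sqrt n+\max\{L,ML\}\le9Nb$. Both choices above have $1/\nu\le\sqrt\kappa$, so $b\le\kappa^{1/4}\sqrt\Delta$. Undoing the rescaling gives the stated bound, which the instance of Lemma 1 also satisfies. ∎

## Appendix B. Solving TERM (Proofs)

**Proof of Lemma 6.** Strict convexity of $K$ gives uniqueness, and Danskin's theorem gives $p=\nabla\phi_s(a)$.

Put $U(p')=\langle p',a\rangle-\alpha(p')$, and fix $p'$ in the domain of $\alpha$. Concavity of $U$ and optimality of $p$ give, for $h\in(0,1]$,

$$h\,[U(p')-U(p)]\le s\,[K(p+h(p'-p))-K(p)].$$

Divide by $h$ and let $h\downarrow0$. The directional derivative of $K$ is $K(p')-K(p)-\mathrm{KL}(p'\|p)$, so

$$U(p')-sK(p')\le\phi_s(a)-s\,\mathrm{KL}(p'\|p).$$

Add $\langle p',D\rangle$, maximize over $p'$, and apply the Gibbs variational formula. This yields

$$\phi_s(a+D)-\phi_s(a)\le s\log\sum_ip_ie^{D_i/s}\le2\langle p,D\rangle,$$

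where the last step uses $e^z\le1+2z$ on $[0,1]$. ∎

**Proof of Lemma 7.** Each $q_i$ is a convex combination of functions $\mathcal T_i^x$ with $x\in\mathbb B$. Hence $q_i$ has Hessian $\mu I$, and $D_i:=f_i-q_i$ is nonnegative and $\beta$-smooth on $\mathbb R^d$. It follows that $\|\nabla D_i\|^2\le2\beta D_i$ everywhere. On $\mathbb B$, we also have $D_i\le\frac\beta2(2r)^2=s$.

*The certificate.* Substituting the final $p$ in (5) and using $f_i\ge q_i$ gives

$$F_{s'}(\theta)\ge\phi_s(q(x))+\langle g,\theta-x\rangle+\tfrac\mu2\|\theta-x\|^2-(s'-s)K(p).$$

The stopping test turns this into (6).

*Expected progress.* Consider the process with stopping disabled. Define

$$P(\theta)=F_s(\theta)+\tfrac\lambda2\|\theta-y\|^2,\qquad V^*=\min_{\mathbb B}P,\qquad V=\Phi(x),\qquad G=P(x)-V.$$

Then $V\le V^*$ and $G\ge V^*-V$. The quantity $G$ is the left side of the stopping test. Lemma 6 gives $G\le2\langle p,D(x)\rangle$.

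Freeze the weights at $p$, and let

$$\Phi_p(\theta)=\langle p,q(\theta)\rangle-\alpha(p)-sK(p)+\tfrac\lambda2\|\theta-y\|^2.$$

This function has the same value and gradient at $x$ as $\Phi$. Therefore $\Phi_p(\theta)\ge V+\frac\lambda2\|\theta-x\|^2$ on $\mathbb B$.

Updating $q_i$ adds $c\,[D_i(x)+\langle\nabla D_i(x),\theta-x\rangle]$ to $\Phi_p$, where $c=p_i\chi_i\le1/(2N)$. The new model dominates the new $\Phi_p$, so its minimum $V^+$ satisfies

$$V^+-V\ge cD_i(x)-\frac{c^2\|\nabla D_i(x)\|^2}{2\lambda}\ge cD_i(x)\Big(1-\frac{c\beta}\lambda\Big)\ge\frac c2D_i(x).$$

The probability of drawing $i$, multiplied by $\chi_i$, equals $1/(4N)$. Conditionally on the past,

$$\mathbb E[V^+-V]\ge\frac{\langle p,D(x)\rangle}{8N}\ge\frac G{16N}.$$

Combining this with $V^+\le V^*$ and $G\ge V^*-V$ gives, at step $j$,

$$\mathbb E\,G_j\le16N\,\mathbb E[V^*-V_j]\le16Ne^{-j/(16N)}(V^*-V_0).\tag{11}$$

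*The initial gap.* Let $\hat x$ minimize $P$ on $\mathbb B$, and put $\hat r=\|\hat x-y\|$. The initial model $\Phi_0$ has minimizer $x^{(0)}$ and satisfies $\Phi_0\le P\le\Phi_0+\frac\beta2\|\cdot-y\|^2$.

Evaluate the upper bound at $\hat x+h(x^{(0)}-\hat x)$, where $h=\lambda/(\lambda+2\beta)$. Strong convexity of $\Phi_0$ gives

$$V^*\le(1-h)V^*+hV_0+\beta\hat r^2+\Big(\beta h^2-\frac\lambda2h(1-h)\Big)\|x^{(0)}-\hat x\|^2.$$

The last coefficient is zero. Since $\beta\le N\lambda$, we obtain $V^*-V_0\le\beta\hat r^2/h\le3N^2\lambda\hat r^2$.

*Stopping.* Strong convexity gives $\frac\lambda2\|x-\hat x\|^2\le P(x)-V^*\le G$. If $G\le\lambda\hat r^2/16$, then $\|x-y\|\ge\hat r/2$ and the test passes.

If $\hat r=0$, then (11) gives $G_0=0$ and the first test passes. Otherwise, by (11) and Markov's inequality, the test at step $kN$ fails with probability at most $768N^3e^{-k/16}$. The expected number of tests is thus $O(\log N)$. Initialization takes $N$ queries, and each test with its following steps takes at most $2N$. ∎

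**Proof of Lemma 8.** Write $\rho=\|x-y\|$. Apply (6), with local temperature $\bar s$, at $(\theta,s)$ and at $(\theta^*,s_*)$. Average the two inequalities with weights $1-\tau$ and $\tau$. The terms containing $K(p)$ cancel, by the definition of $\bar s$.

We have $(1-\tau)\theta+\tau\theta^*-x=y-x+\tau(\theta^*-z)$ and $\langle g,y-x\rangle=\lambda'\rho^2$. Setting

$$W=\langle g,\theta^*-z\rangle+\tfrac\mu2\|\theta^*-x\|^2,$$

we obtain

$$H(x,\bar s)\le(1-\tau)H(\theta,s)+\tfrac\lambda4\rho^2-\lambda'\rho^2-\tau W.$$

Joint convexity of $H$, with $\gamma\lambda'=\lambda$ and $\gamma\le1$, gives

$$H(\theta^+,s^+)\le(1-a)H(\theta,s)-\tfrac34\lambda\rho^2-aW.\tag{12}$$

Next consider the quadratic

$$\Psi(v)=(1-a)\tfrac\mu2\|v-z\|^2+a\langle g,v-z\rangle+a\tfrac\mu2\|v-x\|^2.$$

It has Hessian $\mu I$ and minimizer $z^+$. Drop its last term, and use $a\le1/2$ and $a\|g\|=\tau\lambda\rho$. This shows that

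$$\Psi(z^+)\ge-\frac{a^2\|g\|^2}{2(1-a)\mu}\ge-\frac{\tau^2\lambda^2\rho^2}\mu=-\frac\lambda2\rho^2.$$

Since $\Psi(\theta^*)=\Psi(z^+)+\frac\mu2\|z^+-\theta^*\|^2$, it follows that

$$\tfrac\mu2\|z^+-\theta^*\|^2\le(1-a)\tfrac\mu2\|z-\theta^*\|^2+aW+\tfrac\lambda2\rho^2.$$

Adding (12) proves the lemma. ∎

**Proof of Theorem 3.** Index the iterations by $k$. The updates give $s_k=s_*+\Pi_k\Delta/\log N$.

Initially, $F_{s_0}(0)-F^*\le\Delta$, $(s_0-s_*)K(p^*)\le\Delta$ and $\frac\mu2\|\theta^*\|^2\le\Delta$. So $\mathcal E_0\le3\Delta$. Divide the inequality of Lemma 8 by $\Pi_{k+1}\le\Pi_k$ and sum. Since $\mathcal E\ge0$, we get

$$\mathcal E_k\le3\Delta\Pi_k,\qquad \sum_k\frac{\lambda_k\|x_k-y_k\|^2}{4\Pi_k}\le3\Delta.\tag{13}$$

*Correctness.* At termination,

$$F_{s_*}(\theta_k)-F^*\le F_{s_k}(\theta_k)-F^*+(s_k-s_*)\log N\le\mathcal E_k+\Delta\Pi_k\le4\Delta\Pi_k\le\epsilon.$$

*Damped iterations.* Call iteration $k$ damped if $\gamma_k<1$. Then $x_k$ lies on the boundary of its ball, so $\|x_k-y_k\|^2=\bar s_k/(2\beta)\ge s_k/(4\beta)$. By (13),

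$$\sum_{k\text{ damped}}\frac{s_k}{\Pi_k\tau_k^2}\le96\kappa\Delta.\tag{14}$$

If the loop is running and $\Pi_k<e^{-\ell}$, then $\ell=\log(e+48Nt\Delta)$, so $\Pi_k<1/(48Nt\Delta)$. Also $s_k\ge1/t$ and $\tau_k^2\le N/(2\kappa)$. A single damped iteration would then violate (14). Hence all damped iterations use $\tau_{\rm slow}$.

For every $k$, we have $s_k/\Pi_k\ge\max\{1/t,\Delta/\log N\}=\Delta/B$. So (14) bounds the number of damped iterations by

$$96\kappa B\tau_{\rm slow}^2\le96(\kappa B)^{1/3}\ell^{2/3}.$$

*Other iterations.* An undamped iteration multiplies $\Pi$ by $1-\tau_k$. The number of these is at most

$$2+\frac\ell{\tau_{\rm slow}}+\frac{\log(4\Delta/\epsilon)}{\tau_{\rm fast}}=O\Big((1+\sqrt{\kappa/N})\log\frac{4\Delta}\epsilon+(\kappa B)^{1/3}\ell^{2/3}\Big).$$

Both counts hold on every run. By Lemma 7, each iteration costs $O(N\log N)$ queries in conditional expectation. ∎

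**Proof of Theorem 1.** The lower bound is Theorem 2. For the upper bound, run Algorithm 2 with $\alpha=0$, and stop it at three times the expected budget of Theorem 3. By Markov's inequality, it finishes with probability at least $2/3$.

It remains to compare that budget with (3). From (2),

$$B\le2\log N\cdot\min\{1,\Lambda\},\qquad \ell\le\Lambda+O(\log N)=O(\log N\cdot\max\{1,\Lambda\}).$$

Hence $B^{1/3}\ell^{2/3}=O(\log N\cdot(\Lambda^{1/3}+\Lambda^{2/3}))$. Finally,

$$(N+\sqrt{N\kappa})\log(1+\sqrt{N/\kappa})\le N\log(1+\sqrt N)+N=O(N\log N).$$

The budget is therefore $O(\mathcal Q\log^2N)$. ∎
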